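# The Round Complexity of StablePCA: An Eigengap Gives the Optimal Rate $T^{-3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

StablePCA (Wang et al., 2025) seeks a $k$-dimensional subspace with the largest worst-case explained variance over $L$ sources. Its convex relaxation is tight when a least favorable mixture of the sources has an eigengap $\delta$. We ask whether this eigengap also makes the problem faster to solve. We count rounds of the kind used by Mirror-Prox, each of which reveals one mixture of the source matrices and the variances explained by one candidate. When the source matrices have norm at most $\rho$, we show that the optimal error after $T$ rounds is
$$
\min\left\{\frac{k\rho}{T^{3/2}},\ \frac{k\rho^2}{\delta T^3}\right\}
$$
up to logarithmic factors. The previous guarantee was of order $T^{-1}$, with or without the eigengap. Our algorithm is deterministic and does not know $\delta$. The lower bound applies to randomized algorithms, even when every mixture has the eigengap. We also determine the optimal rate for recovering the subspace itself.

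## 1 Introduction

A low-dimensional representation learned from several sources should be useful for each of them. StablePCA (Wang et al., 2025) expresses this requirement by maximizing the smallest explained variance among the sources. Its authors relax the rank constraint to the Fantope and solve the resulting minimax problem by Mirror-Prox, with error $\mathcal O(T^{-1})$ after $T$ iterations. They note that this rate matches a general lower bound for bilinear minimax problems (Ouyang and Xu, 2021).

The same work identifies when the relaxation is tight: it suffices that one least favorable mixture has a gap between its $k$-th and $(k+1)$-th eigenvalues. There the condition is used to locate the solution, and the optimization error remains of order $T^{-1}$. This suggests a question: **does the eigengap that makes the relaxation tight also reduce the number of rounds needed to solve it, and by exactly how much?**

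The condition concerns a single unknown mixture. The dual objective may be nonsmooth at other mixtures, including other minimizers. Even global smoothness would only suggest the accelerated rate $T^{-2}$. We show that the answer is $T^{-3}$.

### 1.1 Our results and contributions

The table compares the guarantees after $T$ rounds, omitting logarithms.

| Error measure | Wang et al. (2025) | This work |
|---|---|---|
| Relaxed objective, no eigengap | $k^{3/2}\rho/T$ | $k\rho/T^{3/2}$ |
| Relaxed objective, eigengap $\delta$ | $k^{3/2}\rho/T$ | $k\rho^2/(\delta T^3)$ |
| Squared subspace error, eigengap $\delta$ | $k^{3/2}\rho/(\delta T)$ | $k\rho^2/(\delta^2T^3)$ |
| Original nonconvex objective, eigengap $\delta$ | $k^{5/4}\rho^{3/2}/(\delta T)^{1/2}$ | $k\rho^3/(\delta^2T^3)$ |

Our contributions are the following.

1. One deterministic algorithm attains all four rates (Theorem 1). The eigengap is needed only at the population level (Theorem 2).
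2. The first three rates are optimal in $k,\rho,\delta$ and $T$ jointly, up to logarithms, even among randomized algorithms (Theorem 3). Here the eigengap rates take effect once $T\gtrsim(\rho/\delta)^{2/3}$. The fourth rate is optimal up to a further factor $\rho/\delta$.
3. Restarting Mirror-Prox gives the intermediate rate $T^{-2}$ at its original cost per iteration (Proposition 2).

The first two contributions concern information. The optimal algorithm solves large convex programs between rounds, and we make no claim about its running time.

### 1.2 Related literature

**Multi-source PCA.** Worst-case objectives for PCA and their semidefinite relaxations were studied by Samadi et al. (2018) and Tantipongpipat et al. (2019). Fries et al. (2026) prove out-of-sample guarantees. Xu et al. (2026) use an eigengap to prove exactness of a fairness-regularized relaxation. We know of no matching upper and lower bounds on the number of rounds for these problems.

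**Query complexity of matrix games.** The closest work is that of Karmarkar, O'Carroll and Sidford (2025, 2026). They solve games between a simplex and either a simplex or a Euclidean ball with $\widetilde{\mathcal O}(\varepsilon^{-2/3})$ matrix-vector products. This matches the lower bound of Kornowski and Shamir (2025) for deterministic algorithms. The exponent $3/2$ is thus known for vector games. The $T^{-1}$ lower bound of Ouyang and Xu (2021) concerns Euclidean geometry and does not conflict with it.

We borrow two ideas from Karmarkar et al. The first is that a step should either make progress or improve a model of the payoff in a local norm. The second is to control changes of that norm through a dyadic decomposition of the trajectory. New here are the extension to noncommuting matrices, the rate $T^{-3}$ with its dependence on the eigengap, and a randomized lower bound with no logarithmic loss. Our proofs do not invoke the theorems for vector games.

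**First-order methods over matrix domains.** For games over density matrices, Vasconcelos et al. (2025) obtain the rate $T^{-1}$. Su et al. (2025) prove linear convergence, with game-dependent constants, when a full-rank equilibrium exists. Eigengaps have been used to make iterations cheaper (Kaplan and Garber, 2021) and to accelerate certain exact semidefinite programs (Wang and Kılınç-Karzan, 2025). Our bounds involve no condition number other than $\rho/\delta$.

**Other techniques.** Our inner loop is an entropic level method (Lemaréchal et al., 1995; Ben-Tal and Nemirovski, 2005). Restarting under a growth condition is classical (see Roulet and d'Aspremont, 2020). Our lower bound follows Braverman et al. (2020) in exploiting the part of a Gaussian matrix that adaptive queries leave unexplored.

### 1.3 Notations

Throughout, $1\le k<d$ and $L\ge2$. We write $\Delta^L$ for the probability simplex, $\mathcal P^k$ for the rank-$k$ orthogonal projections on $\mathbb R^d$, and $\mathcal F^k=\{M:0\preceq M\preceq I,\ \operatorname{Tr}M=k\}$ for the Fantope. For a tuple $B=(B^{(1)},\dots,B^{(L)})$ of symmetric matrices, $B(\omega)=\sum_l\omega_lB^{(l)}$. For positive semidefinite matrices of equal trace, let
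$$
D(M,M')=\operatorname{Tr}M(\log M-\log M'),\qquad H(M,M')=\|\sqrt M-\sqrt{M'}\|_F .
$$
We apply both to probability vectors by viewing them as diagonal matrices. The letters $c,C$ denote positive absolute constants, and $\Lambda=\log(dLT)$.

## 2 Round Complexity: Definitions and Interpretations

The sources have unknown second-moment matrices with $0\preceq\Sigma^{(l)}\preceq\rho I$, where $\rho$ is known. Put
$$
f(M)=\min_{l}\langle\Sigma^{(l)},M\rangle,\qquad v=\max_{M\in\mathcal F^k}f(M).
$$
The original StablePCA problem maximizes $f$ over $\mathcal P^k$, and the relaxed problem maximizes it over $\mathcal F^k$.

**Definition 1 (Round).** In one round, an algorithm queries a symmetric matrix $M$ and a vector $\omega\in\mathbb R^L$. It receives $\Sigma(\omega)$ and the numbers $\langle\Sigma^{(l)},M\rangle$, $1\le l\le L$. Queries may depend arbitrarily on earlier answers.

A round is one gradient evaluation of the payoff $\langle\Sigma(\omega),M\rangle$, and an iteration of Mirror-Prox uses two rounds. In a federated setting, each source reports one number and contributes to one aggregated matrix. Since $L$ rounds reveal the whole input, the regime of interest has more sources than rounds.

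By the minimax theorem, $v=\min_{\omega\in\Delta^L}\sum_{i\le k}\lambda_i(\Sigma(\omega))$. A minimizer is called a least favorable mixture. The following is Condition 2 of Wang et al. (2025).

**Condition 1 (Eigengap).** Some least favorable mixture $\omega^*$ satisfies $\lambda_k(\Sigma(\omega^*))-\lambda_{k+1}(\Sigma(\omega^*))\ge\delta>0$.

Necessarily $\delta\le\rho$. Under this condition, the projection $P^*$ onto the top $k$ eigenvectors of $\Sigma(\omega^*)$ is the unique solution of both the original and the relaxed problem (Wang et al., 2025, Theorem 4).

## 3 Algorithm for Solving StablePCA

Section 3.1 gives a method that competes with every point of an entropy ball. Section 3.2 uses the eigengap to shrink that ball.

### 3.1 Level Method with a Learned Model

Fix a positive definite center $M_0\in\mathcal F^k$, a radius $R>0$ and an integer $N\ge2$. Let $\omega_0$ be uniform, let $\ell=\log L$, and define
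$$
\psi(M,\omega)=\frac{D(M,M_0)}R+\frac{D(\omega,\omega_0)}\ell,\qquad
\mathcal C_0=\{M\in\mathcal F^k:D(M,M_0)\le R\}\times\Delta^L .
$$
Then $0\le\psi\le2$ on $\mathcal C_0$. Set
$$
J=\lfloor\log_2(4N)\rfloor+3,\qquad V=J^2(k+2JR)(1+2J\ell),\qquad
\varepsilon=6\rho\sqrt{R\ell V/N^3}. \tag{1}
$$

Iteration $t$ queries two points, $z_t=(M_t,\omega_t)$ and $z_t'=(M_t',\omega_t')$. The algorithm also maintains a model $B_t$ of the unknown tuple $\Sigma$. Call a tuple *consistent* if its components lie between $0$ and $\rho I$ and it reproduces every answer received so far. The consistent tuples form a compact convex set containing $\Sigma$.

We measure model errors in a norm built from the trajectory. For $s\ge1$, let $\pi(s)$ be $s$ with its lowest nonzero binary digit replaced by zero. Define
$$
W_t=J\Big[M_0+\sum_{s=1}^t\big(\sqrt{M_s}-\sqrt{M_{\pi(s)}}\big)^2+\sum_{s=0}^{t-1}\big(\sqrt{M_s'}-\sqrt{M_s}\big)^2\Big].
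$$
Define $w_t\in\mathbb R^L$ by the same formula with $\omega$ in place of $M$. For a tuple $E$, put
$$
\|E\|_t^2=\sum_{l=1}^Lw_{t,l}\operatorname{Tr}\big(E^{(l)}W_tE^{(l)}\big).
$$
This is a Euclidean norm, because $W_t\succ0$ and $w_t>0$.

**Algorithm 1.** Start with $B_{-1}=0$. For $t=0,1,\dots$:

1. Let $z_t$ minimize $\psi$ over $\mathcal C_t$, and query $z_t$.
2. Let $B_t$ be the consistent tuple nearest to $B_{t-1}$ in $\|\cdot\|_t$.
3. Let $z_t'$ be a saddle point of $\max_M\min_\omega\langle B_t(\omega),M\rangle$ over
$$
\mathcal T_t=\{M\in\mathcal F^k:H^2(M,M_t)\le R/N\}\times\{\omega\in\Delta^L:H^2(\omega,\omega_t)\le\ell/N\},
$$
and query $z_t'$.
4. Set $\mathcal C_{t+1}=\{(M,\omega)\in\mathcal C_t:\langle\Sigma(\omega_t'),M\rangle-\langle\Sigma(\omega),M_t'\rangle\ge\varepsilon\}$.
5. If $\mathcal C_{t+1}$ is empty, return a convex combination of $M_0',\dots,M_t'$ that maximizes $f$.

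The region $\mathcal T_t$ is convex by operator concavity of the square root, so the saddle point exists. Steps 4 and 5 use only answers already received.

**Proposition 1 (Error on an entropy ball).** *Algorithm 1 stops within $8N$ rounds, and its output $M$ satisfies*
$$
f(M)\ge\max\{f(M'):M'\in\mathcal F^k,\ D(M',M_0)\le R\}-\varepsilon .
$$

The proof is in Appendix A.1. If $z_{t+1}$ leaves $\mathcal T_t$, then $\psi$ increases by more than $1/N$. If it stays, the model must have been wrong, and it receives a large correction. The total correction is small because all queried matrices lie below a single matrix $W_t$ of small trace, and likewise for the weights.

### 3.2 Restarts around a Projection

The error in (1) scales as $\sqrt R$. Under Condition 1, an accurate solution gives a projection $P$ close to $P^*$, and a small entropy ball near $P$ then contains $P^*$. For $0<\eta\le1$ we use
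$$
M_0=(1-\eta)P+\eta\frac kdI,\qquad R=k\eta\log\frac{e^2d}{k\eta}. \tag{2}
$$
Since $\delta$ is unknown, we try a grid of values of $\eta$.

**Algorithm 2.** Start with any $P\in\mathcal P^k$. For $j=0,\dots,\lceil\log_2\log_2(N^{3/2})\rceil$:

1. For each $\eta=2^{-i}$ with $0\le i\le\lceil3\log_2N\rceil$, run Algorithm 1 with (2), and use one more round to evaluate $f$ at its output.
2. Let $\widehat M$ be the best of these outputs. Replace $P$ by a projection onto the top $k$ eigenvectors of $\widehat M$.

Return $\widehat M$ and $\widehat P=P$.

This takes $\mathcal O(N\log^2N)$ rounds. Given a budget $T$, we take the largest $N\ge2$ that fits. If none fits, we return an arbitrary projection.

## 4 Convergence Analysis of Algorithm 2

We first bound the optimization error and then allow for sampling error. The results of this section are proved in Appendix A.2.

**Theorem 1 (Optimization error).** *With at most $T$ rounds, Algorithm 2 achieves*
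$$
v-f(\widehat M)\le C\Lambda^7\frac{k\rho}{T^{3/2}}. \tag{3}
$$
*If Condition 1 holds, it also achieves*
$$
v-f(\widehat M)\le\mathcal E_T:=C\Lambda^{14}\frac{k\rho^2}{\delta T^3}, \tag{4}
$$
*and*
$$
\|\widehat P-P^*\|_F^2\le\frac{8\mathcal E_T}\delta,\qquad v-f(\widehat P)\le\Big(1+\frac\rho\delta\Big)\mathcal E_T. \tag{5}
$$

The dimension and the number of sources enter only through logarithms. No assumption is made on mixtures other than $\omega^*$, and the least favorable mixture need not be unique.

An empirical problem can fail Condition 1 even when the population satisfies it. The next theorem shows that the fast rate still holds down to the sampling error.

**Theorem 2 (Finite samples).** *Suppose the rounds are answered with empirical matrices $0\preceq\widehat\Sigma^{(l)}\preceq\rho I$, and let $\zeta=k\max_l\|\widehat\Sigma^{(l)}-\Sigma^{(l)}\|_{\rm op}$. Then Theorem 1 holds for the population problem, with $C\zeta$ added to the right side of (3) and to $\mathcal E_T$. Condition 1 is required only of the population matrices.*

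Suppose that each source has $n$ sub-Gaussian samples and effective rank at most $\mathbf r$. Wang et al. (2025, proof of Theorem 2) show that $\zeta\lesssim k\rho\sqrt{(\mathbf r+t)/n}$ with probability at least $1-2Le^{-t}$, for $0\le t\le n-\mathbf r$. Treat $k,\rho,\delta,\mathbf r$ as constants and ignore logarithms. Then $n^{1/6}$ rounds bring the optimization error down to this level, whereas the Mirror-Prox guarantee requires $n^{1/2}$.

The restarts are also useful with an inexpensive inner method.

**Proposition 2 (Restarted Mirror-Prox).** *In Algorithm 2, replace Algorithm 1 by $N$ iterations of entropic Mirror-Prox, started at $(M_0,\omega_0)$ and returning the averaged midpoints. Use the step sizes $\eta_M=\rho^{-1}\sqrt{R/(k\ell)}$ and $\eta_\omega=\rho^{-1}\sqrt{\ell/(kR)}$. Under Condition 1,*
$$
v-f(\widehat M)\le C\Lambda^6\frac{k\rho^2}{\delta T^2}.
$$

## 5 Optimality of the Rates

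**Theorem 3 (Lower bound).** *Let $k,T\ge1$, $\rho>0$ and $0\le\delta\le\rho/3$. There is a distribution over instances with $L=24T+12$, $d=k(12T+7)$ and $0\preceq\Sigma^{(l)}\preceq\rho I$ that has the following properties. Every mixture has a positive eigengap of at least $\delta$. For every randomized algorithm using $T$ rounds, with probability at least $4/5$ its output $\widehat M\in\mathcal F^k$ satisfies both*
$$
v-f(\widehat M)\ge c\min\Big\{\frac{k\rho}{T^{3/2}},\frac{k\rho^2}{\delta T^3}\Big\}
\qquad\text{and}\qquad
\|\widehat M-P^*\|_F^2\ge c\min\Big\{k,\frac{k\rho^2}{\delta^2T^3}\Big\}.
$$

When $\delta=0$, each minimum equals its first term. The first bound matches (3) and (4). The second matches (5) together with the trivial bound $\|\widehat P-P^*\|_F^2\le2k$. In the worst case, an eigengap at one least favorable mixture is therefore as useful as an eigengap at every mixture, up to logarithms.

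The proof is in Appendix A.3. It encodes the null vector of a Gaussian matrix as a small rotation of the leading direction.

## 6 Conclusions and Discussions

The eigengap that makes StablePCA tight doubles the exponent of its optimal convergence rate, from $3/2$ to $3$. One algorithm attains both rates without knowing which applies.

Two questions remain open. The first is whether $T^{-3}$ can be attained with about one eigendecomposition per round, a cost at which Proposition 2 gives $T^{-2}$. The second is whether the factor $\rho/\delta$ in the last bound of (5) is necessary. If it is, finding a near-optimal projection needs more rounds than solving the relaxation to the same accuracy, although the two problems have the same solution.

## Appendix A. Proofs of Main Results

The lemmas stated here are proved in Appendix B.

### A.1 Proof of Proposition 1

We use a matrix form of the Pythagorean inequality of Csiszár (1975). It remains valid when $M_t$ is singular or $\omega_t$ has zero entries.

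**Lemma 1 (Entropy projection).** *For every $z=(M,\omega)\in\mathcal C_t$,*
$$
\frac{H^2(M,M_t)}R+\frac{H^2(\omega,\omega_t)}\ell\le\psi(z)-\psi(z_t).
$$

Suppose, for a contradiction, that $\mathcal C_{4N}$ is nonempty. Then $z_t$ and $B_t$ are defined for $0\le t\le4N$. The sets $\mathcal C_t$ are nested, so $\psi(z_t)$ is nondecreasing, with values in $[0,2]$.

**Step 1: the trajectory lies below $W_t$ and $w_t$.** This is the Rademacher–Menshov chaining argument, applied to matrix square roots. For $s\le4N$, the chain $s,\pi(s),\pi(\pi(s)),\dots$ reaches $0$ in at most $J-2$ steps. Hence $\sqrt{M_s}$ is the sum of $\sqrt{M_0}$ and at most $J-2$ distinct increments $\sqrt{M_r}-\sqrt{M_{\pi(r)}}$ with $r\le s$. One more term gives $\sqrt{M_s'}$.

For at most $J$ symmetric matrices $X_i$, Cauchy–Schwarz gives $(\sum_iX_i)^2\preceq J\sum_iX_i^2$. Therefore
$$
M_t,\ M_t',\ M_{t+1}\preceq W_{t+1},\qquad\omega_t,\ \omega_t',\ \omega_{t+1}\le w_{t+1}. \tag{6}
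$$

Since $z_s\in\mathcal C_{\pi(s)}$, Lemma 1 gives $H^2(M_s,M_{\pi(s)})\le R\{\psi(z_s)-\psi(z_{\pi(s)})\}$. Group the indices $s$ by the position of their lowest nonzero binary digit. Within a group, the intervals $(\pi(s),s]$ are disjoint, so the group contributes at most $2R$. There are at most $J-2$ groups. Also $H^2(M_s',M_s)\le R/N$. Thus
$$
\operatorname{Tr}W_{4N}\le J\{k+2(J-2)R+4R\}=J(k+2JR).
$$
Likewise $\|w_{4N}\|_1\le J(1+2J\ell)$. Writing $V_t=\|w_t\|_1\operatorname{Tr}W_t$, we obtain $V_{4N}\le V$.

**Step 2: the model corrections have bounded total size.** The tuple $B_{t+1}$ is the projection of $B_t$ onto a convex set containing $\Sigma$. Hence
$$
\|B_{t+1}-B_t\|_{t+1}^2\le\|\Sigma-B_t\|_{t+1}^2-\|\Sigma-B_{t+1}\|_{t+1}^2 .
$$
For each $l$ we have $(\Sigma^{(l)}-B_t^{(l)})^2\preceq\rho^2I$ and $w_{t+1,l}W_{t+1}\succeq w_{t,l}W_t$. It follows that
$$
\|\Sigma-B_t\|_{t+1}^2\le\|\Sigma-B_t\|_t^2+\rho^2(V_{t+1}-V_t),\qquad\|\Sigma-B_0\|_0^2\le\rho^2V_0 .
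$$
Summing gives
$$
\sum_{t=0}^{4N-1}\|B_{t+1}-B_t\|_{t+1}^2\le\rho^2V. \tag{7}
$$

**Step 3: a bilinear estimate.** Let $0\preceq M,\widetilde M\preceq W_{t+1}$, and let $X$ be symmetric. Since $X$ is orthogonal to the skew-symmetric commutator of $\sqrt M$ and $\sqrt{\widetilde M}$,
$$
|\langle X,M-\widetilde M\rangle|
=\Big|\operatorname{Tr}X\big(\sqrt M+\sqrt{\widetilde M}\big)\big(\sqrt M-\sqrt{\widetilde M}\big)\Big|
\le2\sqrt{\operatorname{Tr}(XW_{t+1}X)}\;H(M,\widetilde M).
$$
If $0\le\omega,\widetilde\omega\le w_{t+1}$, then $|\omega_l-\widetilde\omega_l|\le2\sqrt{w_{t+1,l}}\,|\sqrt{\omega_l}-\sqrt{\widetilde\omega_l}|$. By Cauchy–Schwarz over $l$, every tuple $E$ satisfies
$$
|\langle E(\omega-\widetilde\omega),M-\widetilde M\rangle|\le4\|E\|_{t+1}\,H(\omega,\widetilde\omega)\,H(M,\widetilde M). \tag{8}
$$

**Step 4: a short step forces a large correction.** Call iteration $t$ short if $z_{t+1}\in\mathcal T_t$. For a short iteration, the saddle-point property of $z_t'$ gives
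$$
\langle B_t(\omega_t'),M_{t+1}\rangle-\langle B_t(\omega_{t+1}),M_t'\rangle\le0 .
$$
The same expression with $B_{t+1}$ in place of $B_t$ is at least $\varepsilon$. Indeed, $B_{t+1}$ reproduces the answer at $z_t'$, and $z_{t+1}\in\mathcal C_{t+1}$.

Put $E=B_{t+1}-B_t$. Both models reproduce the answer at $z_t$, so $E(\omega_t)=0$ and $\langle E^{(l)},M_t\rangle=0$ for all $l$. Subtracting the two expressions and using (6) and (8), we find
$$
\varepsilon\le\langle E(\omega_t'-\omega_t),M_{t+1}-M_t\rangle-\langle E(\omega_{t+1}-\omega_t),M_t'-M_t\rangle
\le\frac{8\sqrt{R\ell}}N\,\|E\|_{t+1}. \tag{9}
$$

**Step 5: termination and accuracy.** By Lemma 1, an iteration that is not short increases $\psi$ by more than $1/N$. At least $2N$ of the $4N$ iterations are therefore short. Now (7) and (9) give $\varepsilon^2N^3/(32R\ell)\le\rho^2V$, which contradicts (1). So the algorithm stops at some $t<4N$, after at most $8N$ rounds.

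At that time, every $(M,\omega)\in\mathcal C_0$ satisfies
$$
\min_{s\le t}\{\langle\Sigma(\omega_s'),M\rangle-\langle\Sigma(\omega),M_s'\rangle\}<\varepsilon .
$$
By the minimax theorem, some convex combination $(\overline M,\overline\omega)$ of the points $z_s'$ satisfies $\langle\Sigma(\overline\omega),M\rangle-\langle\Sigma(\omega),\overline M\rangle\le\varepsilon$ on all of $\mathcal C_0$. Hence $f(\overline M)\ge\langle\Sigma(\overline\omega),M\rangle-\varepsilon\ge f(M)-\varepsilon$ whenever $D(M,M_0)\le R$. The output is at least as good as $\overline M$. $\square$

### A.2 Proofs of Theorems 1 and 2 and Proposition 2

The first two inequalities below are the curvature bound of Vu et al. (2013).

**Lemma 2 (Curvature and rounding).** *Assume Condition 1. Let $M\in\mathcal F^k$, let $P$ project onto its top $k$ eigenvectors, and put $r(M)=k-\langle P^*,M\rangle$. Then*
$$
\frac\delta2\|M-P^*\|_F^2\le\delta\,r(M)\le v-f(M),
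$$
$$
\|P-P^*\|_F^2=2r(P)\le8r(M),\qquad f(M)-f(P)\le\rho\,r(M).
$$

We prove the three results together, taking $\zeta=0$ for Theorem 1 and Proposition 2. Let $\widehat f$ be the objective of the tuple that answers the queries, so that $|\widehat f-f|\le\zeta$ on $\mathcal F^k$. If $T$ is below an absolute constant, the objective bounds follow from $v\le k\rho$ and $\delta\le\rho$. We may thus assume $N\ge2$ and $N\ge cT/\Lambda^2$.

**Step 1: the inner error.** On the grid of Algorithm 2 we have $R\le Ck\eta\Lambda$, $J\le C\Lambda$, $\ell\le\Lambda$ and $V\le Ck\Lambda^6$. By Proposition 1, each inner run has error at most $\alpha\sqrt\eta$ for $\widehat f$ on its entropy ball, where
$$
\alpha=Ck\rho\Lambda^4N^{-3/2}.
$$

For Proposition 2, use the norm whose square is $\|M\|_*^2/(k\eta_M)+\|\omega\|_1^2/\eta_\omega$, where $\|\cdot\|_*$ is the nuclear norm. By the matrix and scalar Pinsker inequalities, the mirror map $D(M,M_0)/\eta_M+D(\omega,\omega_0)/\eta_\omega$ is $1$-strongly convex in this norm. The gradient operator of the game has Lipschitz constant at most $\rho\sqrt{k\eta_M\eta_\omega}=1$. The Mirror-Prox bound (Nemirovski, 2004) then states that the averaged midpoints $(\overline M,\overline\omega)$ satisfy
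$$
\langle\Sigma(\overline\omega),M\rangle-\langle\Sigma(\omega),\overline M\rangle\le\frac1N\Big\{\frac{D(M,M_0)}{\eta_M}+\frac{D(\omega,\omega_0)}{\eta_\omega}\Big\}
$$
for all feasible $(M,\omega)$. On $\mathcal C_0$ the right side is at most $2\rho\sqrt{kR\ell}/N$. So the inner error is again at most $\alpha\sqrt\eta$, now with $\alpha=Ck\rho\Lambda/N$.

In both cases we may take $\alpha\ge k\rho N^{-3/2}$.

**Step 2: the bound without an eigengap.** Let $G_j=v-f(\widehat M)$ after stage $j$. For $\eta=1$ the entropy ball is all of $\mathcal F^k$, because $D(M,\frac kdI)\le k\log(d/k)$. Thus $G_j\le\alpha+2\zeta$ for every $j$. This proves (3) and its finite-sample version.

**Step 3: localization.** Assume Condition 1. If $\eta\le1/2$ and $r(P)\le k\eta$, then the center in (2) satisfies
$$
D(P^*,M_0)=-\langle P^*,\log M_0\rangle\le-k\log(1-\eta)+r(P)\log\frac d{k\eta}\le R .
$$
By Lemma 2, the projection obtained in stage $j$ has $r(P)\le k\eta_j$, where $\eta_j=4G_j/(k\delta)$.

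In stage $j+1$, consider the smallest grid value $\eta\ge\min\{\eta_j,1\}$. Its entropy ball contains $P^*$, and $\eta\le\max\{2\eta_j,N^{-3}\}$. Put $\beta=8\alpha^2/(k\delta)$. Since $\alpha\ge k\rho N^{-3/2}$ and $\delta\le\rho$, we have $\alpha N^{-3/2}\le\beta$. Consequently
$$
G_{j+1}\le\alpha\sqrt\eta+2\zeta\le\max\{\sqrt{\beta G_j},\,\beta\}+2\zeta .
$$

**Step 4: solving the recursion.** Let $u_j=\max\{G_j/(\beta+\zeta),1\}$. Then $u_0\le N^{3/2}$ and $u_{j+1}\le3\sqrt{u_j}$, so $u_j\le9(N^{3/2})^{2^{-j}}$. At the last stage this is at most $18$. Hence
$$
v-f(\widehat M)\le18\Big(\frac{8\alpha^2}{k\delta}+\zeta\Big).
$$
Substituting the two values of $\alpha$ and $N\ge cT/\Lambda^2$ gives (4), its finite-sample version, and Proposition 2. Lemma 2 then gives (5). $\square$

### A.3 Proof of Theorem 3

**Lemma 3 (Approximate null vectors).** *Let $p=4q+6$, and let $G$ be a $(p-1)\times p$ standard Gaussian matrix. Suppose that a randomized algorithm makes $q$ adaptive queries $(x,y)\mapsto(Gx,G^\top y)$ and outputs a unit vector $\widehat x$. Then, for $0<s\le1$,*
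$$
\mathbb P\big(\|G\widehat x\|_2\le s/\sqrt p\big)\le8s .
$$

By scaling, assume $\rho=1$. Set
$$
p=12T+6,\qquad\theta=10^{-9}p^{-3/2},\qquad\gamma=\max\{\delta,20\theta\}\le\tfrac13,\qquad\kappa=\theta/\gamma\le\tfrac1{20}.
$$

**Step 1: a random linear system.** Let $A$ be a $p\times p$ standard Gaussian matrix with rows $a_i^\top$. Let $G$ consist of its first $p-1$ rows, and put $x^*=A^{-1}e_p$. Then $x^*$ spans $\ker G$, and $1/\|x^*\|_2$ is distributed as the absolute value of a standard normal variable. Consider the event
$$
\Omega=\big\{\|A\|_{\rm op}\le3\sqrt p,\quad\|A^{-1}\|_{\rm op}\le50\sqrt p,\quad\tfrac12\le\|x^*\|_2\le10\big\}.
$$
We use two standard bounds:

- $\mathbb P(\|A\|_{\rm op}>2\sqrt p+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001);
- $\mathbb P(\|A^{-1}\|_{\rm op}>t\sqrt p)\le2.35/t$ (Sankar et al., 2006).

The three requirements of $\Omega$ fail with probabilities at most $e^{-9}$, $0.047$ and $0.126$. Thus $\mathbb P(\Omega)\ge4/5$. The hard distribution is obtained by conditioning on $\Omega$.

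**Step 2: the sources.** For $1\le i\le p$ and each sign, define a matrix on $\mathbb R\oplus\mathbb R^p$ by
$$
S^{(i,\pm)}=\frac13I+\begin{pmatrix}\gamma&0\\0&0\end{pmatrix}
\pm\frac1{6\sqrt p}\left\{\frac12\begin{pmatrix}0&a_i^\top\\a_i&0\end{pmatrix}-\kappa\,\mathbf 1_{\{i=p\}}I\right\}.
$$
The sources are $\Sigma^{(i,\pm)}=S^{(i,\pm)}\otimes I_k$. On $\Omega$, the matrix in braces has norm at most $2\sqrt p$, so $0\preceq\Sigma^{(i,\pm)}\preceq I$.

Up to a multiple of the identity, every mixture of the $S^{(i,\pm)}$ has the form $\left(\begin{smallmatrix}\gamma&u^\top\\u&0\end{smallmatrix}\right)$. The eigenvalues of this matrix are $0$ and $(\gamma\pm\sqrt{\gamma^2+4\|u\|_2^2})/2$. Hence every mixture of the sources has $\lambda_k-\lambda_{k+1}\ge\gamma$.

Given $a_p$, which is independent of $G$, one round can be answered with one product by $G$ and one by $G^\top$.

**Step 3: the solution encodes $x^*$.** We work on $\Omega$. For $M\in\mathcal F^k$, take the partial trace over the factor $\mathbb R^k$ and divide by $k$. The result is positive semidefinite with trace one. Write its first column as $(m,y)$, with $m\le1$ and $y=y(M)\in\mathbb R^p$. Then
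$$
\frac{f(M)}k=\frac13+\gamma m-\frac{\|Ay-\kappa e_p\|_\infty}{6\sqrt p},\qquad
\|y(M)-y(M')\|_2\le\frac{\|M-M'\|_F}{\sqrt k}. \tag{10}
$$

Since $\kappa\|x^*\|_2\le1/2$, there is $m\ge1/2$ with $m(1-m)=\kappa^2\|x^*\|_2^2$, and it satisfies $1-m\le200\kappa^2$. The vector $u=(\sqrt m,\kappa x^*/\sqrt m)$ has norm one. Evaluating (10) at $uu^\top\otimes I_k$ gives $v/k\ge\frac13+\gamma-200\gamma\kappa^2$.

Applying (10) to $P^*$ now yields $\|Ay(P^*)-\kappa e_p\|_\infty\le1200\sqrt p\,\gamma\kappa^2$. Therefore
$$
\|y(P^*)/\kappa-x^*\|_2\le50\sqrt p\cdot\sqrt p\cdot1200\sqrt p\,\theta\le\frac1{4000}. \tag{11}
$$

**Step 4: an accurate output gives an approximate null vector.** Run the given algorithm with an unconditioned $A$. Off $\Omega$, stop it after $T$ rounds and use an arbitrary output if necessary. Let $x=y(\widehat M)/\kappa$.

Let $\mathsf T_{2T+1}$ be the Chebyshev polynomial of degree $2T+1$. It is odd, so
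$$
h(\sigma^2)=(-1)^T\frac{3\sqrt p}{(2T+1)\sigma}\,\mathsf T_{2T+1}\Big(\frac\sigma{3\sqrt p}\Big)
$$
defines a polynomial $h$ of degree $T$. It satisfies $h(0)=1$, and $|\sigma h(\sigma^2)|\le18/\sqrt p$ for $|\sigma|\le3\sqrt p$. Compute $x'=h(G^\top G)x$ with $2T$ more queries.

Suppose that $\Omega$ holds and $\|\widehat M-P^*\|_F\le\kappa\sqrt k/4000$. By (10) and (11), $\|x-x^*\|_2\le1/2000$. Since $Gx^*=0$,
$$
\|Gx'\|_2=\|Gh(G^\top G)(x-x^*)\|_2\le\frac{18}{2000\sqrt p}.
$$
The vectors $x$ and $x'$ have the same component in $\ker G$, so $\|x'\|_2\ge\frac12-\frac1{2000}$. Thus $\|Gx'\|_2/\|x'\|_2\le1/(50\sqrt p)$.

By Lemma 3 with $q=3T$ and $s=1/50$, this happens with probability at most $0.16$. Conditionally on $\Omega$, with probability at least $4/5$ we therefore have
$$
\|\widehat M-P^*\|_F^2\ge ck\kappa^2=ck\min\{\theta^2/\delta^2,\ 1/400\}.
$$
On the same event, Lemma 2 with the eigengap $\gamma$ gives
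$$
v-f(\widehat M)\ge\frac c2k\gamma\kappa^2=\frac c2k\min\{\theta^2/\delta,\ \theta/20\}.
$$
Since $\theta\asymp T^{-3/2}$, both claims follow. $\square$

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

For $a\ge0$ and $b>0$, the inequality $\log x\ge1-1/x$ gives $a\log(a/b)\ge2a-2\sqrt{ab}$. Let $M$ and $M'$ have equal trace and eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$. Suppose the range of $M'$ contains that of $M$, and work on the range of $M'$. Then
$$
D(M,M')=\sum_{i,j}\langle u_i,v_j\rangle^2a_i\log\frac{a_i}{b_j}\ge2\operatorname{Tr}M-2\operatorname{Tr}\big(\sqrt M\sqrt{M'}\big)=H^2(M,M').
$$

For $0<\lambda<1$, let $(M_\lambda,\omega_\lambda)=\lambda z+(1-\lambda)z_t\in\mathcal C_t$. Expanding the definition of $D$ gives
$$
\lambda D(M,M_0)+(1-\lambda)D(M_t,M_0)-D(M_\lambda,M_0)=\lambda D(M,M_\lambda)+(1-\lambda)D(M_t,M_\lambda).
$$
The right side is at least $\lambda H^2(M,M_\lambda)$, and the same holds for the weights. Since $\psi(M_\lambda,\omega_\lambda)\ge\psi(z_t)$, we obtain
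$$
\psi(z)-\psi(z_t)\ge\frac{H^2(M,M_\lambda)}R+\frac{H^2(\omega,\omega_\lambda)}\ell .
$$
Let $\lambda\to0$ and use the continuity of $H$. $\square$

### B.2 Proof of Lemma 2

Both $P^*(I-M)P^*$ and $(I-P^*)M(I-P^*)$ are positive semidefinite with trace $r(M)$. Since $v=\langle\Sigma(\omega^*),P^*\rangle$ and $\Sigma(\omega^*)$ commutes with $P^*$,
$$
v-f(M)\ge\langle\Sigma(\omega^*),P^*-M\rangle\ge\{\lambda_k(\Sigma(\omega^*))-\lambda_{k+1}(\Sigma(\omega^*))\}\,r(M)\ge\delta\,r(M).
$$

Next, $\|M\|_F^2\le k$ gives $\|M-P^*\|_F^2\le2r(M)$, with equality when $M$ is a projection. As $P$ is a nearest point of $\mathcal P^k$ to $M$, we have $\|P-P^*\|_F\le2\|M-P^*\|_F$.

Finally, the positive part of $M-P$ has trace $k-\langle P,M\rangle\le r(M)$. Hence $\langle\Sigma^{(l)},M-P\rangle\le\rho\,r(M)$ for every $l$. $\square$

### B.3 Proof of Lemma 3

We show that, whatever the algorithm has learned, a second approximate null vector exists with probability at least $s/8$. Two orthogonal approximate null vectors, however, exist with probability at most $s^2$.

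**Step 1: two Gaussian estimates.** Let $Y$ be an $r\times(r+1)$ standard Gaussian matrix. The eigenvalues of $YY^\top$ have joint density proportional to $\prod_ie^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$ on $(0,\infty)^r$ (see Edelman, 1988). Shifting every eigenvalue by $t\ge0$ gives
$$
\mathbb P\big(\lambda_{\min}(YY^\top)>t\big)=e^{-rt/2}. \tag{12}
$$

Let $m=p/2+1$, and let $Z$ be an $m\times m$ standard Gaussian matrix. Write $Y$ for its first $m-1$ rows and $g^\top$ for its last row. Let $u_0$ be a unit null vector of $Y$, and let $u_1$ be a right singular vector for its smallest positive singular value $\sigma$.

A unit vector $u\in\operatorname{span}(u_0,u_1)$ orthogonal to $g$ satisfies $\|Zu\|_2=\sigma|\sin\Theta|$, where $\Theta$ is a uniform angle independent of $Y$. By (12),
$$
\mathbb P\big(\sigma_{\min}(Z)\le s/\sqrt p\big)\ge\mathbb P(\sigma^2\le1/p)\,\mathbb P(|\sin\Theta|\le s)\ge(1-e^{-1/4})\frac{2s}\pi\ge\frac s8. \tag{13}
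$$

**Step 2: the unexplored block.** Condition on the algorithm's internal randomness. Let it also query $G\widehat x$, and then multiply by $G^\top$ each of the $q+1$ vectors it has obtained from $G$.

Let $\mathcal X$ be the span of all vectors multiplied by $G$, and let $\mathcal Y$ be the span of all vectors multiplied by $G^\top$. Then $G\mathcal X\subseteq\mathcal Y$. After adding queries to $G^\top$ if necessary, $\dim\mathcal Y=2q+1$, so $\dim\mathcal Y^\perp=m$.

Write $\Pi$ for orthogonal projections. Each answer is a linear function of $G$ chosen from the earlier answers, and orthogonal components of a standard Gaussian vector are independent. By induction on the queries, conditionally on the transcript, the block $\Pi_{\mathcal Y^\perp}G\,\Pi_{\mathcal X^\perp}$ is a standard Gaussian map from $\mathcal X^\perp$ to $\mathcal Y^\perp$.

**Step 3: a second approximate null vector.** The subspace $\{u:\Pi_{\mathcal Y}Gu=0,\ u\perp\widehat x\}$ is determined by the transcript and has dimension at least $p-2q-2=m$. Using only the transcript, choose a $p\times m$ matrix $U$ with orthonormal columns in it. Since $G\mathcal X\subseteq\mathcal Y$,
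$$
GU=\Pi_{\mathcal Y^\perp}G\,\Pi_{\mathcal X^\perp}U .
$$
In an orthonormal basis of $\mathcal Y^\perp$, this matrix is conditionally distributed as $ZK^{1/2}$, where $K=U^\top\Pi_{\mathcal X^\perp}U\preceq I$.

Both factors are square, so $\sigma_{\min}(ZK^{1/2})=\sigma_{\min}(K^{1/2}Z^\top)\le\sigma_{\min}(Z)$. By (13), with conditional probability at least $s/8$ there is a unit vector $u\perp\widehat x$ with $\|Gu\|_2\le s/\sqrt p$.

**Step 4: comparison.** The event $\|G\widehat x\|_2\le s/\sqrt p$ is determined by the transcript. If it occurs together with the event of Step 3, then $G$ has squared norm at most $2s^2/p$ on a two-dimensional subspace. By the Courant–Fischer theorem, $\lambda_{\min}(GG^\top)\le2s^2/p$. Using (12) with $r=p-1$, we conclude that
$$
\frac s8\,\mathbb P\big(\|G\widehat x\|_2\le s/\sqrt p\big)\le1-e^{-(p-1)s^2/p}\le s^2 .\qquad\square
$$
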